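# Splitting the Surplus among Balanced Shifts: Polylogarithmic Bounds for the Multiple Bipartite Complete Matching Vertex Blocker Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G=(U\cup V,E)$ be a bipartite graph of jobs and workers, with $n=|V|$ and surplus $\sigma(G)\ge 0$, and let $U$ be divided into $m$ shifts. The Multiple Bipartite Complete Matching Vertex Blocker Problem (MBCMVBP) asks for a distribution of the workers among the shifts that maximizes the smallest surplus of a shift. We consider $r$-balanced instances, where the numbers of jobs of any given type in two shifts differ by a factor of at most $r$. Identical shifts are the case $r=1$. On these instances the optimum is at most $\sigma(G)/m$. We prove that it is at least $\lfloor \sigma(G)/(Cm\,r^{33}\log^{100}n)\rfloor$, for an absolute constant $C$. Hence, for fixed $r$, the number of absences needed to break a shift has a randomized polylogarithmic approximation algorithm, and the natural formulation has a polylogarithmic integrality gap for this number. A logarithmic loss is unavoidable for two identical shifts, and the comparison with $\sigma(G)/m$ must depend polynomially on $r$. The exponents are not optimized.

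*Keywords:* matching blocker problem, Hall's theorem, surplus, integrality gap, transversal matroid, approximation algorithm

## 1. Introduction

Blocker problems measure how many failures a structure can absorb. For an assignment of workers to jobs, this number is the surplus $\sigma(G)$ of the skill graph: all jobs can be filled after any $\sigma(G)$ absences. If the jobs belong to several shifts, this guarantee assumes that workers can be moved between shifts once the absences are known. A roster, however, is normally fixed in advance.

Laroche, Marchetti, Martin, Nagih and Róka [13] introduced the MBCMVBP to find the most robust fixed roster. They proved it strongly NP-hard for two shifts and developed a Branch-and-Cut algorithm on a formulation by Hall-type inequalities. Their work gives no worst-case bound on the quality of this formulation, or on the robustness lost by fixing the roster.

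The basic case is that of identical shifts. Suppose that the staff can cover $m$ copies of a shift after any $K$ absences. Can it be divided, once and for all, into $m$ teams that each tolerate about $K/m$ absences? For $K=0$ this is Hall's theorem. For $K>0$, the difficulty is that only $K$ workers need be spare, while the number of jobs may be arbitrarily larger. Disjoint backup matchings are then unavailable, and a uniformly random division does not even give teams of the right sizes.

*Our contributions.* We answer the question positively, up to a polylogarithmic factor, for identical shifts and more generally for $r$-balanced instances with fixed $r$ (Theorem 2). The proof gives a randomized polynomial algorithm and a bound on the integrality gap for these instances (Corollary 1). It also gives a fault-tolerant base packing theorem for transversal matroids (Corollary 2). Propositions 1 and 2 show that neither the logarithmic loss nor the balance assumption can be removed. The result is asymptotic, and its constants are far from practical.

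*Related work.* The case $m=1$ is polynomial; see [13], and [17] for matching interdiction in general. Robust assignments with vulnerable nodes are studied in [1], and fault-tolerant bases of matroids in [3, 12]. These papers select one cheap robust structure, whereas here several structures compete for the same elements.

Disjoint bases are characterized by matroid partition [8]. Approximate packing theorems are known for dominating sets [9], spanning sets of polymatroids [5, 4] and connected dominating sets [6]. The closest in spirit is that of Censor-Hillel, Ghaffari and Kuhn [6], who partition a $K$-connected graph into $\Omega(K/\log^5 n)$ connected dominating sets. In our problem each part must also contain a complete matching, with almost no vertices to spare. We know of no earlier polylogarithmic bound for it, even for two identical shifts and one absence per shift.

Several tools are borrowed. The procedure of Section 4.3 merges components in random rounds, in the manner of Borůvka's algorithm and of [5, 6]. Heavy and light nodes come from [16]. Describing a cut by a few edges of a tree is an idea of Karger [11]. Lemma 4 is a variant of Lovász's forest characterization of positive surplus [14].

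*Organization of the paper.* Section 2 collects notation and known results. Section 3 states the main theorem and its limits. Section 4 gives a criterion for completing a partial roster and applies it to large demands. Section 5 treats small demands, which is the main difficulty, and finishes the proof.

## 2. Basic notions and definitions

**Surplus.** We write $N(X)$ for the neighborhood of $X$, and $\sigma(G)=\min\{|N(X)|-|X| : \emptyset\ne X\subseteq U\}$. By Hall's theorem, for $k\ge 0$, we have $\sigma(G)\ge k$ exactly when $U$ can be matched after the removal of any set of at most $k$ workers.

**The problem.** An instance consists of $G$, with $\sigma(G)\ge0$, and a partition of $U$ into shifts $U_1,\dots,U_m$, with $m\ge2$. Its optimum is
$$\mathrm{opt}=\max_{V_1,\dots,V_m}\ \min_c\ \sigma(G[U_c\cup V_c]),$$
where $V_1,\dots,V_m$ ranges over the partitions of $V$. The linear relaxation of the natural formulation of [13] maximizes $z$ subject to
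$$x\ge0,\qquad \sum_c x_v^c=1\quad(v\in V),\qquad \sum_{v\in N(X)}x_v^c\ge |X|+z\quad(\emptyset\neq X\subseteq U_c). \tag{1}$$
Its value is denoted by $z^*$.

**Submodular functions.** For a vector $y$ we put $y(X)=\sum_{u\in X}y(u)$. A *subpartition* is a possibly empty family of disjoint non-empty sets.

**Theorem 1** (see [10] and [15, Part IV]). *All functions below are integer-valued.*

1. *(Frank) Let $p\le g$, with $p$ supermodular, $g$ submodular and $p(\emptyset)\le 0=g(\emptyset)$. Then some integer vector $y$ satisfies $p(Z)\le y(Z)\le g(Z)$ for all $Z$.*
2. *(Dilworth truncation) If $p$ is supermodular on intersecting pairs, then the maximum of $\sum_{Y\in\mathcal X}p(Y)$ over the subpartitions $\mathcal X$ of $Z$ is a supermodular function of $Z$.*
3. *(Rado) A family of subsets of a matroid has an independent transversal if every subfamily of $t$ sets has a union of rank at least $t$.*

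*The vector in 1 and the maximum in 2 can be computed in polynomial time from value oracles.*

**Tail bounds.** We use two standard bounds for events $E_1,\dots,E_t$.

- **(T1)** If any $i$ of them occur together with probability at most $p^i$, for all $i$, and $s\ge etp$, then at least $s$ occur with probability at most $(etp/s)^s$.
- **(T2)** If each has probability at least $p$ given the outcomes of the earlier ones, then at least $tp/2$ occur, except with probability $e^{-tp/8}$.

**Hard-core distribution.** Consider a graph whose closed neighborhoods have size at most $\lambda$, and let $\rho\le 1/(2\lambda)$. The hard-core distribution chooses a stable set $I$ with probability proportional to $\rho^{|I|}$. Two properties follow directly from this definition.

- **(H1)** Given the states of any vertices outside a set $S$, the probability that $S\subseteq I$ is at most $\rho^{|S|}$.
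- **(H2)** Given the states of any vertices other than $x$, none of them a chosen neighbor of $x$, the probability that $x\in I$ is at least $\rho/(1+\rho)^\lambda\ge\rho/2$.

This distribution can be sampled in polynomial time, up to inverse polynomial error in total variation [7].

## 3. The MBCMVBP on balanced instances

**Definition 1.** Two jobs have the same *type* if they have the same neighborhood. For an integer $r\ge1$, an instance is *$r$-balanced* if, for every type and all shifts $c,d$, the number of jobs of that type in $U_c$ is at most $r$ times their number in $U_d$.

In particular, every type occurs in every shift.

**Theorem 2.** *There is an absolute constant $C$ such that every $r$-balanced instance with $n$ workers satisfies*
$$\left\lfloor\frac{\sigma(G)}{C\,m\,r^{33}\log^{100}n}\right\rfloor\ \le\ \mathrm{opt}\ \le\ z^*\ \le\ \frac{\sigma(G)}{m}.$$
*A partition attaining at least the lower bound can be found by a randomized algorithm in expected polynomial time.*

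The upper bound is immediate. A set $X$ attaining $\sigma(G)$ is a union of types, so it meets every shift. Adding the inequalities (1) for the sets $X\cap U_c$ gives $|N(X)|\ge|X|+mz^*$. The lower bound is proved in Sections 4 and 5.

The smallest number of absences that breaks a shift is its surplus plus one. Theorem 2 therefore has the following consequence.

**Corollary 1.** *On $r$-balanced instances, a partition whose value $k$ satisfies $\mathrm{opt}+1\le z^*+1\le O(r^{33}\log^{100}n)\,(k+1)$ can be found in expected polynomial time.*

**Corollary 2.** *Suppose that a transversal matroid on $n\ge2$ elements retains $m$ disjoint bases after the deletion of any set of at most $K$ elements. Then its ground set can be partitioned into $m$ sets, each of which remains spanning after the deletion of any $\lfloor K/(Cm\log^{100}n)\rfloor$ elements.*

*Proof.* Assume that $m\ge2$ and that the rank is positive, since the other cases are trivial. Take a presentation with as many sets as the rank, and regard these sets as the jobs of one shift. With $m$ copies of this shift we have $\sigma(G)\ge K$ and $r=1$. □

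We now show the limits of such statements.

**Proposition 1.** *There are arbitrarily large instances with two identical shifts, $z^*=\sigma(G)/2=\Omega(\log n)$ and $\mathrm{opt}=0$. Unless P = NP, no polynomial algorithm approximates $\mathrm{opt}+1$ within a constant factor for two identical shifts.*

*Proof.* Let $(W,\mathcal E)$ be a hypergraph. For each $e\in\mathcal E$, create $|W|+1$ types, each adjacent to $e$ and to two private workers. Each shift has one job of each type. Then $\sigma(G)=\min_e|e|$, and $x\equiv1/2$ gives $z^*=\sigma(G)/2$.

In a partition of non-negative value, at most $|W|$ jobs have no private worker in their shift. So, for each $e$, some type has one private worker in each shift, and the value is at most $\min_{e,c}|e\cap V_c|$. This value is attained by splitting every private pair.

For the first statement, take all $s$-subsets of a set of size $2s$. For the second, we use the following result of [2]. For every fixed $g\ge 1$, it is NP-hard to find a 2-coloring with no monochromatic edge, given a hypergraph that admits one with at least $g$ vertices of each color in every edge. □

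**Proposition 2.** *For every $K\ge2$ there is a $(K^2+K-1)$-balanced instance with two shifts, $\sigma(G)=K=\sqrt n-2$ and $\mathrm{opt}=0$.*

*Proof.* Take $K+2$ disjoint blocks of $K+2$ workers. For each block, each shift has one job adjacent exactly to that block. A type adjacent to all workers occurs once in $U_1$ and $K^2+K-1$ times in $U_2$. Then $|V|-|U|=K$ and $\sigma(G)=K$. Covering $U_2$ leaves at most $2K+3$ workers. A positive surplus for $U_1$ needs two from each block, that is, $2K+4$. □

## 4. Completing a partial roster

### 4.1. Demand systems

It is convenient to group jobs of the same type.

**Definition 2.** A *demand system* is a bipartite graph between a set $J$ of *nodes* and a set $V$ of workers, with integer demands $b_c(u)\ge1$ for $u\in J$ and $c=1,\dots,m$. Put $b=\sum_cb_c$.

- It has *width* $\beta$ if $b(u)\le\beta$ for all $u$.
- It has *surplus* $K\ge0$ if $|N(X)|\ge b(X)+K$ for all non-empty $X\subseteq J$.
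- A *$k$-split* is a partition $V_1,\dots,V_m$ of $V$ with $|N(X)\cap V_c|\ge b_c(X)+k$ for all $c$ and all non-empty $X\subseteq J$.

Fix a system of width $\beta$ and surplus $K$. Note that $m\le\beta$. Let $n\ge|V|$ exceed a sufficiently large absolute constant, and put $\ell=\lceil\log_2n\rceil$. The abbreviation *w.h.p.* means with probability $1-o(1)$ as $n\to\infty$.

By Hall's theorem, we can give $b(u)$ adjacent workers to each node $u$, disjointly. In particular, a 0-split exists. We say that $u$ *owns* these workers. Each remaining worker is owned by a new element of its own, called a *terminal*. Nodes and terminals are *sites*, and $h(v)$ is the owner of $v$. For $X\subseteq J$, let
$$\partial X=\{v\in N(X):h(v)\notin X\}.$$
Then $|\partial X|\ge K$ whenever $X\neq\emptyset$.

A *route* is a sequence $a_0,v_1,a_1,\dots,v_s,a_s$ with distinct sites $a_i$, where $v_i\in N(a_{i-1})$ and $a_i=h(v_i)$. The triples $(a_{i-1},v_i,a_i)$ are its *steps*.

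If a set $F$ of workers meets all routes from a node $z$ to the terminals, then $F\supseteq\partial X$, where $X$ is the set of nodes reachable from $z$ without using $F$. By Menger's theorem, every node therefore has $K$ routes to terminals with no worker in common. Fix such routes for each node.

### 4.2. A completion criterion

Let $T_1,\dots,T_m$ be disjoint sets of workers already assigned to the shifts, with union $T$. Put $s_c(u)=b_c(u)-|h^{-1}(u)\cap T_c|$. Given subpartitions $\mathcal X_1,\dots,\mathcal X_m$ of $J$, let $X_c=\bigcup\mathcal X_c$, $B=\bigcup_cX_c$, and
$$\Lambda=|\partial B\setminus T|+\sum_c\sum_{Y\in\mathcal X_c}|\partial Y\cap T_c|+\sum_c s_c(B\setminus X_c). \tag{2}$$

**Lemma 1.** *If $\Lambda\ge k\sum_c|\mathcal X_c|$ for all subpartitions $\mathcal X_1,\dots,\mathcal X_m$, then a $k$-split exists and can be found in polynomial time.*

*Proof.* For $Z=\bigcup_c (Z_c\times\{c\})$ with $Z_c\subseteq J$, let $g(Z)=|N(\bigcup_cZ_c)\setminus T|$. Let $p(Z)$ be the maximum of
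$$\sum_c\sum_{Y\in\mathcal X_c}\bigl(b_c(Y)+k-|N(Y)\cap T_c|\bigr)$$
over subpartitions $\mathcal X_c$ of $Z_c$. Then $g$ is monotone and submodular, and $p$ is non-negative and supermodular by Theorem 1. We have
$$|N(B)\setminus T|=|\partial B\setminus T|+\sum_cs_c(B),\qquad b_c(Y)-|N(Y)\cap T_c|=s_c(Y)-|\partial Y\cap T_c|.$$
So the hypothesis gives $p\le g$, and Theorem 1 provides an integer vector $y\ge 0$ with $p\le y\le g$.

Since $y\le g$, Hall's theorem gives disjoint sets of $y(u,c)$ workers in $N(u)\setminus T$. Add these to $T_c$, and assign the remaining workers arbitrarily. Since $y\ge p$, the result is a $k$-split. □

### 4.3. A random merging procedure

Assume that $K\ge 8\ell^2$ and put $\pi=8\ell/K$. A *run* of the procedure maintains a partition of the sites into classes. Initially the terminals form one class, which has no leader, and each node is the leader of its own class. Each of $\ell$ rounds does the following.

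1. Sample every worker independently with probability $\pi$.
2. On each of the $K$ routes of a leader $z$, the *exit* is the first worker owned outside the class of $z$. The leader selects a route with a sampled exit $e(z)$. Let $a(z)$ be the node preceding $e(z)$.
3. The class of $z$ now points to the class of $h(e(z))$. Cancel one selection on each directed cycle, and merge classes along the other selections. The leaders whose selections were cancelled lead the new classes.

When the selection of $z$ is kept, the part of its route from $z$ to $a(z)$ is the *lane* of $z$. It does not include the exit.

A leader finds no sampled exit with probability at most $e^{-8\ell}$, so w.h.p. this never happens in $n$ runs. The number of leaders is at least halved in each round, so every node receives a lane. Let $S$ be the set of all workers sampled in the run.

**Lemma 2.** *A run has the following properties.*

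1. *Every subpartition $\mathcal X$ of $J$, with union $X$, satisfies*
$$|\mathcal X|\le\sum_{Y\in\mathcal X}|\partial Y\cap S|+|\{z\in X:a(z)\notin X\}|.$$
2. *In each round, a given worker lies on at most one new lane. This happens only if a particular worker, determined by the earlier rounds, is sampled.*
3. *A lane that contains a worker starts at a node owning a worker of $S$.*

*Proof.* The edges joining $a(z)$ to $h(e(z))$, for $z\in J$, form a forest on the sites. Those with $a(z)\in Y$ have both ends in $Y\cup h(\partial Y\cap S)$, so there are at most $|Y|+|\partial Y\cap S|-1$ of them. Summing over $Y$ gives 1.

A worker $v$ can lie only on the lane of the leader of the class of $h(v)$. At most one route of this leader contains $v$, and its exit must be sampled. This gives 2.

Lanes of the first round contain no worker. A leader surviving that round lies on a cycle, so it owns a sampled exit. This gives 3. □

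An *arborescence* assigns to each node $u$ a worker $\alpha(u)\in N(u)$, so that iterating $u\mapsto h(\alpha(u))$ always leads to a terminal. The resulting route is the *path* from $u$. The workers $\alpha(u)$ are *used* by $\alpha$.

**Lemma 3.** *W.h.p. one obtains in polynomial time $\lfloor K/(8\ell^2)\rfloor$ arborescences such that each worker is used by at most $\ell$ of them.*

*Proof.* Perform this many independent runs. In each, consider the workers that are sampled or lie on a lane. By Lemma 2 with $\mathcal X=\{X\}$, they meet $\partial X$ for every non-empty $X$. We can thus build an arborescence from them greedily, taking for $X$ the nodes not yet assigned a worker.

Given the past, a worker is sampled or put on a lane in a given round with probability at most $2\pi$. Over all rounds of all runs, these bounds add up to at most 2. Apply (T1). □

### 4.4. Large demands

**Proposition 3.** *If $b_c(u)>\ell$ for all $c$ and $u$, then a $k$-split with $k=\lfloor K/(400\beta\ell^4)\rfloor$ can be found w.h.p. in polynomial time.*

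*Proof.* Assume that $k\ge1$. Perform $M=\lfloor K/(16\beta\ell^2)\rfloor$ runs for each shift, so that $M\ell\pi\le1/(2\beta)$. For a given worker, the $mM$ events "it is sampled in run $j$" have total probability at most $1/2$. Independently for each worker, couple the runs so that these events are disjoint. This does not change the law of any single run. Let $T_c$ consist of the workers sampled in the runs of shift $c$.

Given all earlier runs and rounds, a worker is sampled in the current round with probability at most $2\pi$. Given the runs of the other shifts, workers belong to $T_c$ independently with probability at most $1/\beta$. By Lemma 2 and (T1), w.h.p. the following hold for all nodes $a$ and shifts $c$.

- (a) Each worker lies on at most $\ell$ lanes.
- (b) The node $a$ owns at most $\ell$ workers of $T_c$, and is entered by at most $\ell$ lanes of shift $c$.
- (c) At most $20\ell$ workers of $T_c$ directly follow $a$ on lanes of shifts other than $c$.

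For (a) and (b), the quantity $tp$ in (T1) is at most 1. For (c), the candidate workers are determined by the other shifts. When (a) holds there are at most $\beta\ell+\beta$ of them. Indeed, at most $\beta\ell$ lanes enter $a$, and at most $\beta$ lanes containing a worker start at $a$, by Lemma 2 and the disjointness of the samples.

By (b), $s_c(a)\ge1$ for all $a$ and $c$. Fix subpartitions $\mathcal X_c$. A lane of shift $c$ that starts in $X_c$ and ends outside it has a step $(a,v,a')$ with $a\in X_c$ and $a'\notin X_c$. We charge the lane to a term of (2).

- If $a'\in B$, charge $s_c(a')$. This term receives at most $\ell$ such charges.
- If $a'\notin B$ and either $v\notin T$, or $v\in T_d$ with $a\in X_d$, then $v$ is counted in one of the first two terms of (2). It receives at most $\ell$ charges.
- Otherwise $v\in T_d$ and $a\in B\setminus X_d$, so $d\ne c$. Charge $s_d(a)$, which receives at most $20\ell^2$ such charges.

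Summing the inequality of Lemma 2 over all runs gives $M\sum_c|\mathcal X_c|\le(1+2\ell+20\ell^2)\Lambda\le 25\ell^2\Lambda$. Lemma 1 applies. □

## 5. Systems of small width

**Proposition 4.** *Let $\lambda=4\beta\ell^2$. In any demand system of width $\beta$ and surplus $K$, a $k$-split with $k=\lfloor K/(2\lambda^{32})\rfloor$ can be found w.h.p. in polynomial time.*

When $b_c(a)=1$, a single assigned worker makes $s_c(a)=0$, and the charging argument above fails. We must then choose $T$ under local exclusion rules, and show that these rules do not keep $T$ away from some important cut. Assume that $k\ge1$.

### 5.1. Choice of the partial roster

Put
$$q=\lambda^{30},\qquad\rho=\lambda^{-14},\qquad M=\lfloor K/(8\ell^2mq)\rfloor .$$
Take $mMq$ arborescences from Lemma 3. Group them into *units* of $q$ arborescences, and give $M$ units to each shift. Let $V^j$ be the set of workers used in unit $j$.

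In each arborescence $\alpha$, and for each used worker $v$, consider the nodes $a$ with $\alpha(a)=v$. One of them lying on the largest number of paths is declared *heavy*, and the others are *light*. The number of paths through the current site at least doubles after a light node. Hence a path has at most $\ell$ light nodes.

A node $a$ *guards* $v$ if, in some arborescence $\alpha$, it is heavy, satisfies $\alpha(a)=v$, and owns a worker used by $\alpha$. Thus a heavy node on a path, other than its first node, guards the next worker. A node guards at most $\beta\ell$ workers, and a worker has at most $\ell$ guards.

An *item* is a pair $(v,j)$ with $v\in V^j$. It is *located* at $h(v)$. Two distinct items *conflict* if they have the same location, or if the location of one guards the worker of the other. Two items are *near* if they are equal or conflict. Each item is near at most $\beta\ell+2\beta\ell^2\le\lambda$ items.

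Choose a conflict-free set $I$ of items from the hard-core distribution with parameter $\rho$. Let
$$T^j=\{v:(v,j)\in I\},$$
and let $T_c$ be the union of the $T^j$ over the units of shift $c$. Put $T=\bigcup_cT_c$ and $O=h(T)$. The conflicts give the following.

**Observation 1.** The sets $T^j$ are disjoint, each site owns at most one worker of $T$, and no guard of a worker of $T$ belongs to $O$.

### 5.2. Closed components

For $S\subseteq V$ and $X\subseteq J$, let $G_S(X)$ be the graph induced by $X\cup(N(X)\cap S)$. A component is *closed* if it contains no worker of $\partial X$. It then contains the owner of each of its workers. Let $\kappa_S(X)$ be the number of closed components. The total number of components is at most $\kappa_S(X)+|\partial X\cap S|$. With $o(X)=|h^{-1}(X)\cap S|$, we have $|N(X)\cap S|=o(X)+|\partial X\cap S|$.

Let $\mathcal X$ be a partition of $X$. Contracting its parts in $G_S(X)$ and removing parallel edges leaves $|\mathcal X|+|N(X)\cap S|$ vertices and $\sum_Y|N(Y)\cap S|$ edges. The difference is at most the number of components, so
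$$|\mathcal X|\le\kappa_S(X)+\sum_{Y\in\mathcal X}|\partial Y\cap S|. \tag{3}$$

The next lemma shows that a single forest can certify a submodular bound on $\kappa_S$ for all sets $X$.

**Lemma 4.** *Let $g$ be integer-valued and submodular, with $\kappa_S\le g$. Then $G_S(J)$ contains a forest $\tau$ such that, for every $X\subseteq J$, the edges of $\tau$ in $G_S(X)$ divide its vertices into at most $g(X)+|\partial X\cap S|$ components.*

*Proof.* The graphic rank of the edges of $G_S(X)$ is submodular in $X$ and is at least $|X|+o(X)-g(X)$. By Theorem 1, some integer vector $d$ lies between these two functions. The rank is monotone, so the positive part $d^+$ also lies below it. Rado's theorem gives a forest with $d^+(u)$ edges at each node $u$. In $G_S(X)$ it has $|X|+|N(X)\cap S|-d^+(X)\le g(X)+|\partial X\cap S|$ components. □

For $X\subseteq B\subseteq J$, let $f_j(X,B)$ count the workers $v\in V^j$ with $h(v)\notin B$ that have a neighbor in $X$ or a guard in $B$. The contribution of $v$ equals
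$$\mathbf 1[\,v\text{ has a neighbor in }X,\text{ or a guard or its owner in }B\,]-\mathbf 1[\,h(v)\in B\,],$$
so $f_j$ is submodular in the pair $(X,B)$.

### 5.3. The main estimate

**Lemma 5.** *W.h.p., for every unit $j$ and all sets of nodes $X\subseteq B\subseteq X\cup O$,*
$$\kappa_{T^j}(X)\le f_j(X,B)+|\partial X\cap T^j|.$$

We hide a small random part of $I$ and reveal it in $\ell$ stages, halving an additive error at each stage. Lemma 4 reduces the possible violations at the next stage to polynomially many cuts. These can then be tested against the part that is still hidden.

*Proof.* Fix a unit $j$. Paths are taken in its $q$ arborescences, and $v\in V^j$ is identified with the item $(v,j)$. An event is *negligible* if its probability is at most $2^{-\lambda}$. Since $\lambda\ge4\ell^2$, we may exclude $O(\ell)$ negligible events for each of the at most $n$ units. We repeatedly use the following count.

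- **(C)** Among the $q$ paths from a node $z$, at most $\lambda$ contain a given site other than $z$, and at most $\lambda^2$ contain a worker near a given item.

*Step 1: hiding.* Put $\eta=\lambda^{-4}$. Independently of $I$ and of one another, give the sites random times. Each of the values $1,\dots,\ell$ has probability $\eta$, and otherwise the time is 0. Let $H_t$ be the set of sites with time greater than $t$. Items located outside $H_t$ are *visible at time $t$*. The *view* $\omega_t$ consists of $H_t$ and the chosen visible items. It determines
$$\Omega_t=H_t\cup O,\qquad R_t=\{v\in T^j:h(v)\notin H_t\}.$$
The sets $\Omega_t$ decrease to $\Omega_\ell=O$, and the sets $R_t$ increase to $R_\ell=T^j$.

By (H1), any $i$ given sites lie in $\Omega_0$ with probability at most $(\ell\eta+\lambda\rho)^i\le(2\lambda^{-3})^i$. Outside negligible events, we therefore have:

- **(R1)** No path has $\lambda$ consecutive sites in $\Omega_0$.
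- **(R2)** For each node $z$, at least $q/2$ paths from $z$ have no light node in $\Omega_0\setminus\{z\}$.

Indeed, (R1) fails with probability at most $nq(2\lambda^{-3})^\lambda$. If (R2) fails at $z$, then by (C) at least $q/(2\lambda)$ of at most $\lambda q$ given nodes lie in $\Omega_0$. By (T1), this has probability at most $(4e/\lambda)^{q/(2\lambda)}$.

*Step 2: the induction.* Define
$$g_t(X)=\min_{X\subseteq B\subseteq X\cup\Omega_t}f_j(X,B)+|\partial X\cap R_t|+2^{\ell-t}-1,$$
where $B$ ranges over sets of nodes. The admissible pairs $(X,B)$ are closed under union and intersection, so $g_t$ is submodular. Let $(\mathrm P_t)$ be the statement that $\kappa_{R_t}\le g_t$. It depends only on $\omega_t$.

The statement $(\mathrm P_0)$ holds because $|J|<n$, and $(\mathrm P_\ell)$ is the lemma. So fix $t<\ell$. We exclude three more negligible events, and show that $(\mathrm P_t)$ then implies $(\mathrm P_{t+1})$.

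*Step 3: conditioning on $\omega_t$.* Suppose that $(\mathrm P_t)$ holds. Choose a forest $\tau$ for $R_t$ and $g_t$ by Lemma 4, as a function of $\omega_t$. Let $\mathcal F$ be the family of node sets obtained by deleting at most 12 edges of $\tau$ and taking the nodes of at most 12 components. Then $|\mathcal F|\le(2n+1)^{24}$.

Let $z\in Z\in\mathcal F$. The *segment* of a path from $z$ is its initial part, ending at the first site after $z$ that is a terminal, a light node in $\Omega_t$, or a node outside $\Omega_t\cup Z$. A *crossing* is a step $(a,v,a')$ of the segment with $a\in Z$ and $a'\notin Z$. We use three terms.

- A crossing is *fresh* if $a'\in H_t$ and $v$ is near no chosen item visible at time $t$.
- A crossing is *open* if $v\in R_{t+1}$, and $a=z$ or $a\notin H_{t+1}$.
- A segment is *marked* if one of its last $\lambda$ workers is near a chosen item located in $H_t$.

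Segments and fresh crossings are determined by $\omega_t$.

**Claim 1.** *Outside negligible events, the following hold for all $z\in Z\in\mathcal F$.*

1. *Fewer than $\lambda^{21}$ segments are marked.*
2. *If at least $\lambda^{21}$ segments have a fresh crossing, then more than $2\lambda^2$ have an open crossing.*

*Proof.* At most $q\lambda^2=\lambda^{32}$ hidden items can mark a segment, and each marks at most $\lambda^2$ segments. By (H1) and (T1), statement 1 fails with probability at most $(e/\lambda)^{\lambda^{19}}$.

For statement 2, take one fresh crossing from each of $\lambda^{21}$ segments. By (C), we can retain $\lambda^{19}/2$ of them so that no two have near workers or share a site other than $z$. By (H2), each retained worker is chosen with probability at least $\rho/2$, whatever the states of the others. Independently, each site of $H_t$ lies outside $H_{t+1}$ with probability at least $1/\ell$. Thus each retained crossing is open with conditional probability at least $\rho/(2\ell^2)\ge\lambda^{-15}$. By (T2), at least $\lambda^4/4$ are open, except with probability $e^{-\lambda^4/16}$.

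A union bound over $z$ and $Z$ completes the proof. □

*Step 4: conditioning on $\omega_{t+1}$.* Consider now a view $\omega_{t+1}$ for which $(\mathrm P_{t+1})$ fails and (R2) holds with $\Omega_{t+1}$ in place of $\Omega_0$. As a function of this view alone, choose $X$ with
$$p:=\kappa_{R_{t+1}}(X)>g_{t+1}(X),$$
and a set $B$ attaining the minimum in $g_{t+1}(X)$. Call the node sets of the $p$ closed components *parts*, and choose a node $z_Y$ in each part $Y$.

Consider a path from $z_Y$ with no light node in $\Omega_{t+1}\setminus\{z_Y\}$. Its *target* $a^*$ is the first site that is a terminal or a node outside $\Omega_{t+1}\cup Y$. Its *window* consists of the last $\lambda$ workers before $a^*$, or all of them if there are fewer.

The path is *dirty* if a worker of its window is near a chosen item visible at time $t+1$. In that case fix such an item, and let $w$ be its location. Otherwise the path is *clean*.

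The path is *lucky* if no light node strictly between $z_Y$ and $a^*$ lies in $H_t$, and moreover:

- if it is clean, then $a^*\in H_t$;
- if it is dirty, then $w\in H_t$, and $a^*$ is a terminal or lies outside $H_t$.

**Claim 2.** *Outside a negligible event, every part has at least $\lambda^{21}+2\lambda^2$ lucky paths that are all clean or all dirty.*

*Proof.* At least $q/4$ of the paths considered are of the same kind. Given $\omega_{t+1}$, the sites outside $H_{t+1}$ belong to $H_t$ independently, each with probability between $\eta$ and $2\eta$.

Luck requires one site to be in $H_t$ and at most $\ell+1$ sites to be outside it. The latter sites lie outside $\Omega_{t+1}$. They differ from the former, since $w\in\Omega_{t+1}$ in the dirty case. So a path is lucky with probability at least $\eta(1-2\eta)^{\ell+1}\ge\eta/2$.

Each of these events involves at most $\lambda$ sites. A site carries at most one chosen item, so by (C) it is involved in at most $2\lambda^2$ events. We can therefore select $q/(8\lambda^3)$ independent events. By (T2), at least $\lambda^{23}/32$ of them occur, except with probability $e^{-\lambda^{23}/128}$. Take a union bound over the parts. □

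*Step 5: the contradiction.* Suppose that $(\mathrm P_t)$ holds and $(\mathrm P_{t+1})$ fails, while (R1), (R2) and the conclusions of both claims hold. The forest $\tau$ divides $G_{R_t}(X)$ into at most
$$g_t(X)+|\partial X\cap R_t|\le2g_{t+1}(X)+1<2p$$
disjoint subtrees. Each lies within a component of $G_{R_{t+1}}(X)$. Extend these subtrees to disjoint connected *regions* covering all components of $\tau$ that they meet. Fewer than $2p$ edges of $\tau$ join different regions.

For a part $Y$, let $Z_Y$ be the set of nodes in the regions whose subtrees lie in the component of $Y$. The sets $Z_Y$ are disjoint, and $Z_Y\cap X=Y$. Count for each part its regions and the edges of $\tau$ leaving them. The total is less than $6p$, so the count exceeds 12 for fewer than $p/2$ parts. All other parts have $Z_Y\in\mathcal F$.

Call an arborescence *spoiled for $Y$* if it uses a worker $v$ counted in $f_j(X,B)$ such that one of the first $\lambda$ sites of its path from $h(v)$ lies in $Z_Y$. We have $f_j(X,B)<p$, and each worker is used at most $\lambda$ times. As the sets $Z_Y$ are disjoint, there are fewer than $p\lambda^2$ spoiled pairs of an arborescence and a part.

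Hence some part $Y$ has $Z:=Z_Y\in\mathcal F$ and at most $2\lambda^2$ spoiled arborescences. Put $z=z_Y$, and consider the segments for $z$ and $Z$.

**Claim 3.** *In an unspoiled arborescence, every node of $Z$ on the segment belongs to $B$, and the segment has no open crossing.*

*Proof.* Suppose that $a'$ is the first node of $Z\setminus B$ on the segment. Let $a$ be the last node of $B$ before it, and $v$ the worker following $a$. The segment does not end at $a$. So either $a=z$ or $a\notin\Omega_t$, and then $a\in X$, or else $a$ is heavy and guards $v$. In both cases $v$ is counted in $f_j(X,B)$.

The sites strictly between $a$ and $a'$ lie outside $B$, hence outside $Z$, hence in $\Omega_t$. By (R1) there are fewer than $\lambda$ of them. So the arborescence is spoiled, a contradiction.

Now let $(a,v,a')$ be an open crossing. We have just shown that $a\in B$. If $a\ne z$, then $a\notin H_{t+1}$, and either $a\notin\Omega_t$ or $a$ guards $v\in T$. By Observation 1, $a\notin\Omega_{t+1}$ in both cases. Thus $a\in X\cap Z=Y$, which is also true if $a=z$. Since $v\in R_{t+1}$ and the component of $Y$ is closed, $a'\in Y\subseteq Z$. This contradicts the definition of a crossing. □

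By Claim 2, at least $\lambda^{21}$ lucky paths of one kind are unspoiled. Consider one of them. The nodes strictly between $z$ and $a^*$ lie in $\Omega_{t+1}\cup Y\subseteq\Omega_t\cup Z$, and the light ones lie outside $\Omega_{t+1}\cup H_t=\Omega_t$. So its segment reaches $a^*$. Moreover $a^*\notin Z$, for otherwise Claim 3 would give $a^*\in (B\setminus\Omega_{t+1})\cap Z\subseteq Y$.

*Case 1: the paths are dirty.* Then $a^*$ is a terminal or lies outside $\Omega_t\cup Z$, so the segment ends at $a^*$. Since $w\in H_t$, the segment is marked. We obtain $\lambda^{21}$ marked segments, contradicting Claim 1.

*Case 2: the paths are clean.* Let $(a,v,a')$ be the step leaving the last node of $Z$ before $a^*$. The sites strictly between $a$ and $a^*$ lie outside $Y$, hence in $\Omega_{t+1}$. By (R1), $v$ belongs to the window. So $v$ is near no chosen item visible at time $t+1$, nor at time $t$.

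If $a'=a^*$, then $a'\in H_t$ by luck. Otherwise $a'\in\Omega_{t+1}$, and $a'$ carries no chosen item visible at time $t+1$, so $a'\in H_{t+1}\subseteq H_t$. The crossing is therefore fresh. By Claim 1, more than $2\lambda^2$ segments have an open crossing. One of them is unspoiled, contradicting Claim 3.

This proves the induction step and the lemma. □

### 5.4. Proof of Proposition 4

For each unit $j$, every node has at least $q/\lambda$ neighbors in $V^j$. Among their items, at least $q/\lambda^2$ are pairwise non-conflicting. By (H2) and (T2), w.h.p. every node has a neighbor in every $T^j$. Assume this and the conclusion of Lemma 5. We verify the hypothesis of Lemma 1.

Fix subpartitions $\mathcal X_c$, with $X_c$, $B$ and $\Lambda$ as in (2). By Observation 1, $s_c\ge0$. Let $Q$ be the set of nodes $a\in B$ such that, for some $c$, the node $a$ is not in $X_c$ and owns no worker of $T_c$. Each node of $Q$ contributes at least 1 to the last term of (2).

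Let $F$ consist of the workers counted in the first two terms of (2) and the workers owned by $Q$. Then $|F|\le\beta\Lambda$.

Put $A=\bigcap_cX_c$ and $B'=B\setminus Q$. By the definition of $Q$, we have $A\subseteq B'\subseteq A\cup O$. Since a node owns at most one worker of $T$, we also have:

- **(∗)** A node of $X_c\setminus Q$ that owns a worker of $T_c$ belongs to $A$.

Let $j$ be a unit of shift $c$, and put $\varphi_j=|F\cap V^j|$. We prove three inequalities.

*First, $\kappa_{T^j}(X_c)\le\kappa_{T^j}(A)+\varphi_j$.* At most $\varphi_j$ closed components of $G_{T^j}(X_c)$ contain a worker owned by $Q$. Every other closed component contains a worker, and by (∗) all its workers are owned by $A$. It therefore contains a closed component of $G_{T^j}(A)$.

*Second, $|\partial A\cap T^j|\le\varphi_j$.* Let $v\in\partial A\cap T^j$. If $h(v)\notin X_c$, then $v$ is counted in the second term of (2). Otherwise $h(v)\in Q$ by (∗).

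*Third, $f_j(A,B')\le\varphi_j$.* Let $v$ be counted in $f_j(A,B')$. If $h(v)\in Q$, then $v\in F$. Otherwise $v\in\partial B$, and $v\in F$ if $v\notin T$. There remains the case $v\in\partial B\cap T_d$ for some $d$. A guard of $v$ in $B'$ lies outside $O$, hence in $A$. So in every case $v$ has a neighbor in $A\subseteq X_d$, and it is counted in the second term of (2).

Combining these inequalities with (3), and with Lemma 5 for the pair $(A,B')$, gives
$$|\mathcal X_c|\le\sum_{Y\in\mathcal X_c}|\partial Y\cap T^j|+3\varphi_j .$$
The sets $T^j$ are disjoint, and each worker lies in at most $\ell$ sets $V^j$. Summing over all units yields
$$M\sum_c|\mathcal X_c|\le\Lambda+3\ell\beta\Lambda\le\lambda\Lambda .$$
Finally, $\lfloor M/\lambda\rfloor=\lfloor K/(8\ell^2m\lambda^{31})\rfloor\ge k$, because $m\le\beta$. Lemma 1 gives the $k$-split.

The algorithm only constructs the arborescences, samples $I$ and applies Lemma 1. The hidden sets and the forests serve only in the analysis. □

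### 5.5. Proof of Theorem 2

Put $K=\sigma(G)$. By enlarging $C$, we may assume that $n$ is large, since a partition of value at least 0 is given by a matching.

For each type, let $s\ge1$ be its smallest number of jobs in a shift. Create $s$ nodes with the neighborhood of this type, and distribute the jobs of this type in each shift evenly among them. We obtain a demand system of surplus $K$ with $1\le b_c(u)\le r$. A $k$-split of this system is a solution of value at least $k$.

If $m\le2\ell+1$, apply Proposition 4 with $\beta=3r\ell$.

Otherwise, divide the shifts into groups of between $\ell+1$ and $2\ell+1$ shifts. Regard each group as one shift by adding its demands. Proposition 3, with width $rm$, distributes the workers among the groups. Each group then forms a demand system of width $3r\ell$ and surplus $K'=\lfloor K/(400rm\ell^4)\rfloor$. Applying Proposition 4 to each group gives every shift a surplus of at least
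$$\left\lfloor\frac{K'}{2(12r\ell^3)^{32}}\right\rfloor=\left\lfloor\frac{K}{800\cdot12^{32}\,m\,r^{33}\ell^{100}}\right\rfloor .$$

Each split can be checked in polynomial time by submodular minimization, and recomputed if it fails. The expected running time is therefore polynomial. □

## 6. Conclusion

When all shifts require the same job types in comparable numbers, a roster fixed in advance gives each shift its share $\sigma(G)/m$ of the total surplus, up to a polylogarithmic factor and rounding down. On these instances, the polynomially computable surplus of $G$ estimates the number of absences needed to break the best roster within a polylogarithmic factor.

Two questions remain. The first is whether the loss for identical shifts is $O(\log n)$, which would match Proposition 1. The second is whether Corollary 2 holds for all matroids. Our proof uses the transversal structure both in the completion criterion and in the construction of routes.
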